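# A Weak-to-Strong Convergence Principle with Arbitrarily Small Loss in Fejér-Type Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an explicit correction for iterative methods in a Hilbert space that changes each step by at most $\varepsilon$ times its length, where $\varepsilon\in(0,1)$ is arbitrary. If the proposed steps do not increase the distance to some point, the corrected iterates converge in norm. Estimates obtained by telescoping squared distances remain valid up to the factor $1/(1-\varepsilon)$. For solvable smooth convex problems, this yields strongly convergent versions of the gradient-projection algorithm and of FISTA with their usual bounds on function values, up to that factor. A variant converges strongly for every continuous quasi-nonexpansive self-mapping of a closed convex subset of a uniformly convex Banach space. The correction needs no extra operator evaluations. It stores $O(\log n)$ vectors at step $n$, and it does not select a prescribed solution.

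## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subseteq H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. Let $f:H\to\mathbf R$ be convex with an $L$-Lipschitz gradient. We assume that the problem

$$\min_{x\in C} f(x) \tag{1}$$

has a nonempty solution set $\Gamma$, and we write $f^*$ for its optimal value. The gradient-projection algorithm (GPA) iterates the mapping

$$G:=P_C(I-\lambda\nabla f). \tag{2}$$

For $0<\lambda<2/L$ its iterates converge weakly. Xu [2], using Hundal's example [3], showed that they need not converge in norm. The same is true of the proximal point algorithm [4], the Douglas–Rachford algorithm [5] and, by a recent result [6], the accelerated method FISTA [7].

The standard remedies attract the iterates to a prescribed solution. They include Halpern's iteration [8], viscosity approximation [9], Tikhonov regularization [2], and the Haugazeau-type methods of [10, 11]. Ceng, Xu, and Wen [1] combined viscosity and regularization to find a minimizer that also solves an equilibrium problem and several fixed point problems.

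Such remedies can be expensive. Consider the viscosity scheme

$$x_{n+1}=\beta_nQx_n+(1-\beta_n)Gx_n,\qquad \sum_n\beta_n=\infty, \tag{3}$$

where $Q$ is a contraction. Take $C=H=\mathbf R$, $f(x)=x^2/2$, $\lambda=1$ and $Q\equiv1$. The GPA finishes in one step. Scheme (3) gives $x_{n+1}=\beta_n$, so its errors are not even summable.

Can strong convergence be forced while the estimates of the original method are kept? We show that it can, for all estimates based on the decrease of squared distances. Suppose that at the point $x_n$ a method proposes to move to $y_n$. Define the *gain* of this proposal at $p\in H$ by

$$\Delta_n(p):=\|x_n-p\|^2-\|y_n-p\|^2. \tag{4}$$

The uncorrected method takes $x_{n+1}=y_n$, and its gains telescope. We construct a rule for choosing $x_{n+1}$, independent of the method and of the problem, such that

$$\|x_{n+1}-y_n\|\le\varepsilon\|y_n-x_n\| \tag{5}$$

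and

$$\|x_m-p\|^2+\sum_{k=n}^{m-1}\Delta_k(p)\le\frac{\|x_n-p\|^2}{1-\varepsilon},\qquad \forall p\in H,\ m\ge n. \tag{6}$$

Moreover, *the sequence $\{x_n\}$ converges in norm as soon as the partial sums of $\sum_n\Delta_n(p)$ are bounded below for one point $p$* (Theorem 11).

For Fejér monotone methods, the rates that follow from error bounds survive, as do asymptotic ratios of linear convergence for averaged iterations (Theorem 12). Since individual gains may be negative, the principle also applies to accelerated and stochastic gradient methods. Theorem 15 gives a version of the convergence statement in uniformly convex Banach spaces. There are two costs: up to $\log_2(n+1)$ auxiliary vectors are stored at step $n$, and the limit is not specified in advance.

The closest earlier result is the weak-to-strong principle of Bauschke and Combettes [11]. It yields the solution nearest to $x_0$, provided that weak cluster points are solutions, but it does not provide (5) or (6). Halpern-type schemes with adaptive weights and convergence rates are studied in [12, 13].

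Several ingredients of our rule come from elsewhere. It is a discrete Prandtl–Ishlinskii hysteresis operator with growing thresholds, and Lemma 8 is the corresponding energy inequality; see Krejčí [14]. The finite-length estimate in Lemma 10 uses the mechanism of Moreau's theorem on fixed point sets with interior [15]. Dry friction was used in [16] to obtain strong convergence to approximate critical points. Adding the iterates of several online algorithms is a device from [17]. To our knowledge, the resulting convergence principle is new.

## 2. Preliminaries

We write $d(x,K)$ for the distance from $x$ to a set $K$, and $\operatorname{Fix}(S)$ for the fixed point set of $S$. A mapping $S$ is *quasi-nonexpansive* if $\operatorname{Fix}(S)\neq\emptyset$ and $\|Sx-p\|\le\|x-p\|$ for all $x$ and all $p\in\operatorname{Fix}(S)$.

**Proposition 1** (see [18]). *Let $K\subseteq H$ be nonempty, closed and convex, and let $x\in H$ and $a\in K$.*

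(i) *$\langle x-P_Kx,P_Kx-a\rangle\ge0$ and $\|P_Kx-a\|^2\le\|x-a\|^2-d(x,K)^2$.*

(ii) *If $K$ is the closed ball with center $0$ and radius $\rho\ge0$, then $\langle x-P_Kx,P_Kx\rangle=\rho\|x-P_Kx\|$.*

**Lemma 2** (see [7, 18]). *Let $0<\lambda\le2/L$.*

(i) *$G$ is nonexpansive, $\operatorname{Fix}(G)=\Gamma$, and*
$$\|Gx-p\|^2\le\|x-p\|^2-(1-\lambda L/2)\|Gx-x\|^2,\qquad\forall x\in H,\ p\in\Gamma.$$

(ii) *Put $\hat f(x):=f(x)+\langle\nabla f(x),Gx-x\rangle+\|Gx-x\|^2/(2\lambda)$. For $x\in H$ and $z\in C$,*

$$f(Gx)+\frac{1-\lambda L}{2\lambda}\|Gx-x\|^2\le\hat f(x)\le f(z)+\frac{\|x-z\|^2-\|Gx-z\|^2}{2\lambda}. \tag{7}$$

The first inequality in (7) is the descent lemma. The second holds because $f$ is convex and $Gx$ minimizes over $C$ the $(1/\lambda)$-strongly convex function $z\mapsto f(x)+\langle\nabla f(x),z-x\rangle+\|z-x\|^2/(2\lambda)$.

A mapping $T:C\to C$ is a *$\zeta$-strict pseudocontraction*, where $0\le\zeta<1$, if
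$$\|Tx-Ty\|^2\le\|x-y\|^2+\zeta\|(I-T)x-(I-T)y\|^2,\qquad\forall x,y\in C.$$
For bifunctions $F,h:C\times C\to\mathbf R$, let $\operatorname{EP}(F,h)$ be the set of $x\in C$ with $F(x,y)+h(x,y)\ge0$ for all $y\in C$. For $r>0$, the resolvent $T_rx$ is the point $z\in C$ satisfying
$$F(z,y)+h(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0,\qquad\forall y\in C.$$

**Lemma 3** (see [1, Lemmas 7, 10, 12, and 13]).

(i) *A $\zeta$-strict pseudocontraction $T$ is Lipschitz continuous. If $\gamma,\delta\ge0$ and $(\gamma+\delta)\zeta\le\gamma$, then $\|\gamma(x-y)+\delta(Tx-Ty)\|\le(\gamma+\delta)\|x-y\|$.*

(ii) *Let $F,h$ satisfy the hypotheses of [1, Lemma 12]. Then $T_r:H\to C$ is well defined and firmly nonexpansive, $\operatorname{Fix}(T_r)=\operatorname{EP}(F,h)$, and $\|T_sx-T_rx\|\le\|T_sx-x\|$ whenever $s\ge r>0$.*

We use no properties of $F$ and $h$ other than those listed in (ii).

**Lemma 4** (see [19]). *Let $X$ be a uniformly convex Banach space and $r>0$. There is a strictly increasing function $\chi:[0,2r]\to[0,\infty)$ with $\chi(0)=0$ such that*
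$$\|\theta a+(1-\theta)b\|^2\le\theta\|a\|^2+(1-\theta)\|b\|^2-\theta(1-\theta)\chi(\|a-b\|)$$
*whenever $\|a\|,\|b\|\le r$ and $\theta\in[0,1]$.*

**Lemma 5** (see [20]). *Let $M_n,g_n\ge0$ be adapted to a filtration $\{\mathcal F_n\}$, and let $\{a_n\},\{b_n\}$ be summable sequences of nonnegative numbers. Suppose that*
$$\mathbf E[M_{n+1}\mid\mathcal F_n]\le(1+a_n)M_n-g_n+b_n.$$
*Then, almost surely, $\{M_n\}$ has a finite limit and $\sum_ng_n<\infty$.*

**Definition 6.** The *number of $\delta$-jumps* of $\{x_n\}$ is the supremum of the integers $k$ for which there are indices $n_1<m_1\le n_2<m_2\le\dots\le n_k<m_k$ with $\|x_{m_i}-x_{n_i}\|\ge\delta$ for every $i$.

## 3. Main Results

Fix $\varepsilon\in(0,1)$. For $j\ge1$ and $n\ge0$, put

$$\nu_0:=1-\varepsilon,\qquad \nu_j:=\frac{\varepsilon}{j(j+1)},\qquad \rho_{j,n}:=\max\Big\{2^{-j}-\frac1{n+1},\,0\Big\}. \tag{8}$$

Then $\sum_{j\ge0}\nu_j=1$. Let $B_{j,n}$ be the closed ball with center $0$ and radius $\rho_{j,n}$, so that $B_{j,n}\subseteq B_{j,n+1}$.

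Start from $x_0\in H$ and $w_{j,0}=0$ for $j\ge1$. Given $x_n$ and an arbitrary proposal $y_n\in H$, compute

$$\begin{aligned}
d_n&=y_n-x_n,\\
w_{j,n+1}&=P_{B_{j,n+1}}(w_{j,n}+d_n),\qquad j\ge1,\\
x_{n+1}&=x_n+(1-\varepsilon)d_n+\sum_{j\ge1}\nu_j(w_{j,n+1}-w_{j,n}).
\end{aligned} \tag{9}$$

Only the indices $j\le\log_2(n+1)$ contribute, and each projection is a rescaling.

The idea is as follows. The vector $w_{j,n}$ accumulates the steps, but its length is capped at about $2^{-j}$. Each overflow consumes an amount of energy proportional to its length, rather than to the square of its length. The overflows at each scale are therefore summable. Hence the partial sums of the steps stay within $2^{-j}$ of a convergent sequence, for every $j$.

To make this precise, put
$$w_{0,n}:=\sum_{k<n}d_k,\qquad e_{j,n}:=w_{j,n}+d_n-w_{j,n+1}\quad(j\ge0).$$
Then $e_{0,n}=0$, and (9) gives

$$x_n=x_0+\sum_{j\ge0}\nu_jw_{j,n},\qquad x_{n+1}=y_n-\sum_{j\ge1}\nu_je_{j,n}. \tag{10}$$

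The next four lemmas hold for arbitrary proposals.

**Lemma 7.** *Inequality (5) holds. If $n\ge2$ and $\|d_n\|\le1/((n+1)(n+2))$, then*

$$\|x_{n+1}-y_n\|\le\frac{\varepsilon}{\log_2n}\|d_n\|. \tag{11}$$

*Proof.* For $j\ge1$ we have $w_{j,n}\in B_{j,n+1}$, so
$$\|e_{j,n}\|=d(w_{j,n}+d_n,B_{j,n+1})\le\|d_n\|.$$
Now (5) follows from (10).

If $2^j\le n$, then $\rho_{j,n+1}-\rho_{j,n}=1/((n+1)(n+2))$. Under the additional hypothesis, $e_{j,n}=0$ for all such $j$. The remaining weights sum to $\varepsilon/(\lfloor\log_2n\rfloor+1)$, which proves (11). □

A *decomposition* of $p\in H$ is a finitely supported sequence $a=(a_j)_{j\ge0}$ in $H$ such that $p=x_0+\sum_{j\ge0}\nu_ja_j$. We call it *$n$-admissible* if $a_j\in B_{j,n}$ for all $j\ge1$; there is no restriction on $a_0$. Put
$$V_n(a):=\sum_{j\ge0}\nu_j\|w_{j,n}-a_j\|^2.$$

**Lemma 8.** *For every decomposition $a$ of $p$, we have $V_n(a)\ge\|x_n-p\|^2$ and*

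$$V_{n+1}(a)+2\sum_{j\ge1}\nu_j\langle e_{j,n},w_{j,n+1}-a_j\rangle\le V_n(a)-\Delta_n(p). \tag{12}$$

*Proof.* By (10), $\sum_{j\ge0}\nu_j(w_{j,n}-a_j)=x_n-p$. The first claim follows from the convexity of $\|\cdot\|^2$. The same identity gives
$$\sum_{j\ge0}\nu_j\|w_{j,n}+d_n-a_j\|^2=V_n(a)+2\langle d_n,x_n-p\rangle+\|d_n\|^2=V_n(a)-\Delta_n(p).$$
On the left, write $w_{j,n}+d_n-a_j=(w_{j,n+1}-a_j)+e_{j,n}$. Expanding the squares and discarding the terms $\|e_{j,n}\|^2$ yields (12). □

**Lemma 9.** *Let $E_n(p)$ be the infimum of $V_n(a)$ over all $n$-admissible decompositions $a$ of $p$. Then*

$$\|x_n-p\|^2\le E_n(p)\le\frac{\|x_n-p\|^2}{1-\varepsilon},\qquad E_{n+1}(p)\le E_n(p)-\Delta_n(p). \tag{13}$$

*Proof.* The lower bound is in Lemma 8. For the upper bound, take $a_j=w_{j,n}$ for $j\ge1$ and $a_0=w_{0,n}+(p-x_n)/\nu_0$. This is an $n$-admissible decomposition of $p$, and $V_n(a)=\|x_n-p\|^2/\nu_0$.

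Every $n$-admissible decomposition $a$ is also $(n+1)$-admissible. For such $a$, the inner products in (12) are nonnegative by Proposition 1(i). Thus
$$E_{n+1}(p)\le V_{n+1}(a)\le V_n(a)-\Delta_n(p).$$
Take the infimum over $a$. □

We now introduce

$$M_n(p):=\frac{\|x_0-p\|^2}{1-\varepsilon}-\sum_{k<n}\Delta_k(p). \tag{14}$$

By (13), $M_n(p)\ge\|x_n-p\|^2$.

**Lemma 10.** *Suppose that $M:=\sup_nM_n(p)<\infty$ for some $p\in H$. Fix $J\ge1$ and put $\ell_k:=\nu_J^{-1}\sum_{j=1}^J\nu_j\|e_{j,k}\|$. Then*

$$\sum_{k\ge2^{J+1}}\ell_k\le\frac{2^JM}{\nu_J}, \tag{15}$$

*and, for $m\ge n$,*

$$\max\{\|x_m-x_n\|,\ \|w_{0,m}-w_{0,n}\|\}\le2^{1-J}+\sum_{k=n}^{m-1}\ell_k. \tag{16}$$

*Proof.* Use the decomposition with $a_0=(p-x_0)/\nu_0$ and $a_j=0$ for $j\ge1$. It satisfies $V_0(a)=\|x_0-p\|^2/(1-\varepsilon)$. By Proposition 1(ii),
$$\langle e_{j,k},w_{j,k+1}\rangle=\rho_{j,k+1}\|e_{j,k}\|.$$
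Summing (12), we obtain
$$2\sum_{k<n}\sum_{j\ge1}\nu_j\rho_{j,k+1}\|e_{j,k}\|\le M_n(p)\le M.$$
For $1\le j\le J$ and $k\ge2^{J+1}$ we have $2\rho_{j,k+1}\ge2^{-J}$. This proves (15).

If $j\ge J$, then $\|w_{j,m}-w_{j,n}\|\le2^{1-J}$, because both vectors have norm at most $2^{-J}$. If $0\le j<J$, then
$$w_{j,m}-w_{j,n}=w_{J,m}-w_{J,n}+\sum_{k=n}^{m-1}(e_{J,k}-e_{j,k}),$$
and hence
$$\|w_{j,m}-w_{j,n}\|\le2^{1-J}+\sum_{k=n}^{m-1}\big(\|e_{J,k}\|+\|e_{j,k}\|\big).$$
Since $\nu_J\le1$, we have $\|e_{J,k}\|+\sum_{j=1}^{J-1}\nu_j\|e_{j,k}\|\le\ell_k$. The case $j=0$ therefore gives the bound for $w_{0,m}-w_{0,n}$. Averaging over all $j$ with weights $\nu_j$ and using (10) gives the bound for $x_m-x_n$. □

**Theorem 11.** *Let $\{x_n\}$ be generated by (9) from arbitrary proposals $y_n\in H$.*

(i) *Inequalities (5), (6), and (13) hold.*

(ii) *Suppose that, for some $p\in H$, the partial sums of $\sum_n\Delta_n(p)$ are bounded below. Then $\{x_n\}$ and $\{y_n\}$ converge in norm to the same point, and the series $\sum_nd_n$ converges in norm.*

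(iii) *Under the hypothesis of (ii), put $M:=\sup_nM_n(p)$. For $0<\delta\le1$, the number of $\delta$-jumps of $\{x_n\}$ is at most*

$$\frac{16}{\delta}+\frac{32M}{\varepsilon\delta^2}\Big(\log_2\frac{16}{\delta}\Big)^2. \tag{17}$$

*Proof.* Part (i) follows from Lemmas 7 and 9; summing (13) gives (6).

Under the hypothesis of (ii), $M<\infty$. By (15) and (16),
$$\limsup_{m,n\to\infty}\|x_m-x_n\|\le2^{1-J}$$
for every $J$, and the same bound holds for $\{w_{0,n}\}$. Both sequences are therefore Cauchy. In particular $d_n\to0$, so $\{y_n\}$ has the same limit as $\{x_n\}$.

For (iii), choose $J$ with $2^{2-J}\le\delta<2^{3-J}$. At most $2^{J+1}$ of the jumps start before time $2^{J+1}$. By (16), each remaining jump uses at least $2^{1-J}$ of the sum in (15). The total number is thus at most
$$2^{J+1}+2^{2J-1}J(J+1)M/\varepsilon.$$
Since $2^J<8/\delta$, this is bounded by (17). □

We next specialize to Fejér monotone proposals and show which rates are inherited.

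**Theorem 12.** *Let $\Omega\subseteq H$ be nonempty and closed. Suppose that the proposals in (9) satisfy*

$$\|y_n-p\|^2\le\|x_n-p\|^2-g_n,\qquad\forall p\in\Omega,\ n\ge0, \tag{18}$$

*where $g_n\ge0$. Put $D_n:=d(x_n,\Omega)$. Then $\{x_n\}$ and $\{y_n\}$ converge in norm to a point $x^*\in H$, and the following hold.*

(i) *$\|x_n-x^*\|\le\big(1+(1-\varepsilon)^{-1/2}\big)D_n$ and $\sum_{k\ge n}g_k\le D_n^2/(1-\varepsilon)$.*

(ii) *If $S:H\to H$ is continuous and $y_n=Sx_n$ for infinitely many $n$, then $Sx^*=x^*$.*

(iii) *Suppose that $g_n\ge\varphi(D_n^2)$ for all $n$, where $\varphi:[0,\infty)\to[0,\infty)$ is nondecreasing and positive on $(0,\infty)$. Then $x^*\in\Omega$ and, whenever $D_n>0$,*

$$\int_{(1-\varepsilon)D_n^2}^{D_0^2}\frac{ds}{\varphi(s)}\ge(1-\varepsilon)n. \tag{19}$$

(iv) *Suppose that $g_n\ge\kappa\|d_n\|^2$ and $d(y_n,\Omega)\le qD_n$ for all large $n$, where $\kappa>0$ and $0\le q<1$. Then $x^*\in\Omega$ and*
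$$\limsup_{n\to\infty}\|x_n-x^*\|^{1/n}\le q.$$

*Proof.* Convergence follows from Theorem 11, and (ii) follows by continuity. Letting $m\to\infty$ in (6) gives
$$\|x^*-p\|^2+\sum_{k\ge n}g_k\le\frac{\|x_n-p\|^2}{1-\varepsilon},\qquad\forall p\in\Omega.$$
The triangle inequality and an infimum over $p$ yield (i).

Put $\psi_n:=(1-\varepsilon)\inf_{p\in\Omega}E_n(p)$. By (13),

$$(1-\varepsilon)D_n^2\le\psi_n\le D_n^2,\qquad\psi_{n+1}\le\psi_n-(1-\varepsilon)g_n. \tag{20}$$

In case (iii), $g_n\to0$ forces $D_n\to0$, so $x^*\in\Omega$. If $D_n>0$, then $\psi_k>0$ for all $k\le n$. For $k<n$ we have $g_k\ge\varphi(\psi_k)$, and so
$$\int_{\psi_{k+1}}^{\psi_k}\frac{ds}{\varphi(s)}\ge\frac{\psi_k-\psi_{k+1}}{\varphi(\psi_k)}\ge1-\varepsilon.$$
Summing over $k$ and using (20) gives (19).

In case (iv), we have $(1-q)D_n\le\|d_n\|\le2D_n$ for large $n$. Hence $g_n\ge\kappa(1-q)^2\psi_n$. By (20), the sequences $\psi_n$, $D_n$, and $\|d_n\|$ decay geometrically. Thus (11) applies for all large $n$, and
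$$D_{n+1}\le d(y_n,\Omega)+\|x_{n+1}-y_n\|\le\Big(q+\frac{2\varepsilon}{\log_2n}\Big)D_n.$$
The conclusion follows from (i). □

With $\varepsilon=0$, inequality (19) is the usual estimate for the uncorrected method. For example, $\varphi(s)=cs^a$ with $c>0$ and $a>1$ gives $\|x_n-x^*\|=O(n^{-1/(2a-2)})$ for both methods. Scheme (9) uses no knowledge of $\varphi$, $\kappa$, or $q$.

**Corollary 13.** *Let $\{S_i\}$ be a finite or countable family of continuous quasi-nonexpansive self-mappings of $C$ with a common fixed point. In (9), take $y_n=S_{i(n)}P_Cx_n$, where every index occurs infinitely often. Then $\{x_n\}$ converges in norm to a common fixed point.*

*Proof.* Apply Theorem 12(ii) with $g_n=0$ and $\Omega=\{p\}$, where $p$ is a common fixed point. Note that $\operatorname{Fix}(S_iP_C)=\operatorname{Fix}(S_i)$. □

The corollary needs no demiclosedness, no averagedness, and no further restriction on the order of the mappings. Without the correction, norm convergence can fail even for three orthogonal projections [21].

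*Remark 14.* Theorem 11 is sharp in two respects when $H$ is infinite dimensional.

(a) The factor $1/(1-\varepsilon)$ cannot be replaced by $1$. With that factor, (6) for $m=n+1$ and $p=y_n$ forces $x_{n+1}=y_n$. Hundal's example then contradicts Theorem 11(ii).

(b) The exponent $2$ of $1/\delta$ in (17) cannot be lowered. Consider any deterministic rule that computes $x_{n+1}$ from $x_0,y_0,\dots,y_n$. Assume that it converges to a point of $\bigcap_nK_n$ whenever $y_n=P_{K_n}x_n$ for a decreasing, eventually constant sequence of nonempty closed convex sets $K_n$. Scheme (9) has this property.

Put $x_0=0$, $n_0=0$, and $k=\lfloor(2\delta)^{-2}\rfloor$. For $i=1,\dots,k$, choose a unit vector $b_i$ orthogonal to $b_1,\dots,b_{i-1}$ and to $x_{n_{i-1}}$. From time $n_{i-1}$, use the set
$$\{x:\langle x,b_l\rangle\ge2\delta\text{ for all }l\le i\}$$
until the first time $n_i>n_{i-1}$ at which $\langle x_{n_i},b_i\rangle\ge\delta$. This time exists by the assumption on the rule. Keep the last set forever. The resulting sequence has at least $k$ $\delta$-jumps, although all the sets contain the point $2\delta\sum_ib_i$, whose norm is at most $1$.

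Lemma 8 uses the inner product. The convergence statement extends beyond Hilbert spaces if the vectors $w_{j,n}$ are replaced by moving anchors. For the next theorem, let $C$ be a nonempty closed convex subset of a Banach space.

Start from $c_{j,0}=x_0\in C$ for all $j\ge1$. Given a proposal $y_n\in C$, let $\theta_{j,n}$ be the least $\theta\in[0,1]$ with $(1-\theta)\|y_n-c_{j,n}\|\le\rho_{j,n+1}$, and put

$$\begin{aligned}
c_{j,n+1}&=(1-\theta_{j,n})c_{j,n}+\theta_{j,n}y_n,\\
x_{n+1}&=\Big(1-\sum_{j\ge1}\nu_j\theta_{j,n}\Big)y_n+\sum_{j\ge1}\nu_j\theta_{j,n}c_{j,n}.
\end{aligned} \tag{21}$$

All anchors $c_{j,n}$ with $2^j>n$ coincide. Thus (21) is an explicit scheme of viscosity type, and its iterates remain in $C$.

**Theorem 15.** *Let $C$ be a nonempty closed convex subset of a uniformly convex Banach space. Suppose that the proposals in (21) satisfy $\|y_n-p\|\le\|x_n-p\|$ for some $p$ and all $n$. Then $\{x_n\}$ and $\{y_n\}$ converge in norm to the same point. In particular, if $S:C\to C$ is continuous and quasi-nonexpansive and $y_n=Sx_n$, then $\{x_n\}$ converges in norm to a fixed point of $S$.*

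*Proof.* By induction, all the points $x_n$, $y_n$, and $c_{j,n}$ lie in the ball with center $p$ and radius $r:=\|x_0-p\|$. We may assume $r>0$. Put
$$U_n:=\|x_n-p\|^2+\sum_{j\ge1}\nu_j\|c_{j,n}-p\|^2.$$
Apply Lemma 4 to the first line of (21), and convexity of the squared norm to the second. The terms $\nu_j\theta_{j,n}(\|y_n-p\|^2-\|c_{j,n}-p\|^2)$ occur with opposite signs and cancel. This leaves

$$U_{n+1}\le U_n-\sum_{j\ge1}\nu_j\theta_{j,n}(1-\theta_{j,n})\chi(\|y_n-c_{j,n}\|). \tag{22}$$

Fix $j$, and let $n\ge2^{j+1}$. If $\theta_{j,n}>0$, then
$$(1-\theta_{j,n})\|y_n-c_{j,n}\|=\rho_{j,n+1}\ge2^{-j-1}.$$
In that case $\|y_n-c_{j,n}\|\ge2^{-j-1}$ and $1-\theta_{j,n}\ge2^{-j-2}/r$. Hence (22) implies $\sum_n\theta_{j,n}<\infty$.

Since $\|c_{j,n+1}-c_{j,n}\|\le2r\theta_{j,n}$, the sequence $\{c_{j,n}\}_n$ converges. As $\|y_n-c_{j,n+1}\|\le2^{-j}$ and $j$ is arbitrary, $\{y_n\}$ is Cauchy. Finally,
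$$\|x_{n+1}-y_n\|\le2r\sum_{j\ge1}\nu_j\theta_{j,n}\longrightarrow0$$
by dominated convergence. The last assertion follows from the continuity of $S$. □

*Remark 16.* These results differ from the usual strong convergence theorems in the following ways.

(a) The proofs in [1, 2, 11] identify weak cluster points. Here the Cauchy property is proved directly, so norm continuity suffices to identify the limit.

(b) Theorem 11 allows negative gains. It therefore covers methods that are not Fejér monotone, as in Theorems 18 and 21 below.

(c) Theorem 15 assumes no differentiability of the norm, whereas the Banach space viscosity theorem of [22] assumes uniform smoothness.

(d) The earlier methods identify their limit as a projection or as the solution of a variational inequality. Ours do not.

## 4. Applications

We return to the Hilbert space setting. In this section $\{x_n\}$ is always generated by (9), so only the proposals need to be specified. We begin with the GPA.

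**Theorem 17.** *Let $0<\lambda\le2/L$, $y_n=Gx_n$, and $D_0=d(x_0,\Gamma)$. Then $\{x_n\}$ and $\{y_n\}$ converge in norm to a point $x^*\in\Gamma$.*

(i) *If $\lambda\le(1-\varepsilon^2)/L$, then*
$$f(y_n)-f^*\le\frac{D_0^2}{2(1-\varepsilon)\lambda(n+1)}.$$

(ii) *If $\lambda<2/L$ and $d(Gx,\Gamma)\le q\,d(x,\Gamma)$ near $x^*$ for some $q\in[0,1)$, then $\limsup_n\|x_n-x^*\|^{1/n}\le q$.*

(iii) *Let $\lambda\le1/L$, $\varepsilon\le1/2$, $0<\delta<D_0$, and let $N$ be a positive integer. Suppose that $d(G^Nz,\Gamma)\le\delta$ for all $z\in C$ with $\|z-P_\Gamma x_0\|\le2D_0$. Then*
$$\|x_n-x^*\|\le6\delta,\qquad\forall n\ge96N\ln(D_0/\delta).$$

*Proof.* Convergence and (ii) follow from Lemma 2(i) and Theorem 12 with $\Omega=\Gamma$.

For (i), inequality (7) shows that (18) holds with $g_n=2\lambda(\hat f(x_n)-f^*)\ge0$. By (7) and (5),
$$\hat f(x_{n+1})\le f(y_n)+\frac{\|x_{n+1}-y_n\|^2}{2\lambda}\le f(y_n)+\frac{\varepsilon^2\|d_n\|^2}{2\lambda}\le\hat f(x_n).$$
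Thus $\{g_n\}$ is nonincreasing, and Theorem 12(i) gives $(n+1)g_n\le D_0^2/(1-\varepsilon)$. Since $f(y_n)\le\hat f(x_n)$, part (i) follows.

For (iii), Lemma 2 allows us to take
$$g_n=\max\{\tfrac12\|d_n\|^2,\ 2\lambda(f(y_n)-f^*)\}$$
in (18). For $z\in C$, inequality (7) gives $\|Gz-z\|^2\le2\lambda(f(z)-f(Gz))$. Summing along $N$ steps and applying the Cauchy–Schwarz inequality yields $\|G^Ny_n-y_n\|^2\le Ng_n$. Also $\|y_n-P_\Gamma x_0\|\le\sqrt2D_0$ by (6). Therefore
$$D_n\le\sqrt{2g_n}+\sqrt{Ng_n}+\delta\le\sqrt{6Ng_n}+\delta.$$
If $D_k>2\delta$, then $g_k\ge D_k^2/(24N)$, and (20) gives $\psi_{k+1}\le e^{-1/(48N)}\psi_k$.

Let $n\ge96N\ln(D_0/\delta)$. If $D_k>2\delta$ for all $k\le n$, we would obtain $2\delta^2<\psi_n\le\delta^2$. Hence $D_k\le2\delta$ for some $k\le n$. By (6), both $x_n$ and $x^*$ lie within $2\sqrt2\,\delta$ of $P_\Gamma x_k$, which proves (iii). □

Part (iii) compares the corrected GPA with the original one on each individual problem, without reference to an error bound.

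Next we consider acceleration. Let $v_0=x_0\in C$, $t_0=1$, and $t_{n+1}=(1+\sqrt{1+4t_n^2})/2$. Define

$$u_n=\Big(1-\frac1{t_n}\Big)v_n+\frac{x_n}{t_n},\qquad v_{n+1}=Gu_n,\qquad y_n=t_nv_{n+1}-(t_n-1)v_n. \tag{23}$$

With $x_{n+1}=y_n$, this is FISTA for problem (1). Its iterates converge weakly [23] (see also [24] for finite dimensions), but not always strongly [6].

**Theorem 18.** *Let $0<\lambda\le1/L$, and use the proposals (23) in (9). Then $\{v_n\}$ converges in norm to a point of $\Gamma$, and*

$$f(v_n)-f^*\le\frac{2\,d(x_0,\Gamma)^2}{(1-\varepsilon)\lambda(n+1)^2},\qquad\forall n\ge1. \tag{24}$$

*Moreover, $f(v_n)-f^*=o(n^{-2})$.*

*Proof.* We have $t_{n+1}(t_{n+1}-1)=t_n^2$ and $(n+2)/2\le t_n\le n+1$. Put
$$W_n:=2\lambda t_n(t_n-1)(f(v_n)-f^*),$$
so that $W_n\ge0$ and $W_0=0$.

Let $p\in\Gamma$. As in [7], apply (7) with $x=u_n$ and $z=(1-1/t_n)v_n+p/t_n\in C$. Since
$$u_n-z=\frac{x_n-p}{t_n},\qquad v_{n+1}-z=\frac{y_n-p}{t_n},$$
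the convexity of $f$ gives

$$W_{n+1}-W_n\le\Delta_n(p). \tag{25}$$

The partial sums of the gains are therefore nonnegative, and (6) gives $W_n\le\|x_0-p\|^2/(1-\varepsilon)$. This proves (24).

By Theorem 11, $\{x_n\}$ and $\{y_n\}$ converge in norm to some $x^*$. From (23),
$$v_{n+1}=\frac{\sum_{k\le n}t_ky_k}{\sum_{k\le n}t_k}.$$
Thus $v_n\to x^*$ and $u_n\to x^*$, and $x^*\in\Gamma$ by (24).

For the last assertion, note that $d_n=t_n(v_{n+1}-u_n)$. Applying (7) with $x=u_n$ and $z=x^*$ gives

$$\frac{W_{n+1}}{t_n}\le-2\langle d_n,u_n-x^*\rangle. \tag{26}$$

By Theorem 11, $b_n:=\sum_{k\ge n}d_k\to0$. Furthermore,
$$u_{n+1}-u_n=\frac{x_{n+1}-v_{n+1}}{t_{n+1}}+\frac{d_n}{t_n}=O(1/n).$$
Summation by parts now yields
$$\Big|\sum_{n=N}^{2N}\langle d_n,u_n-x^*\rangle\Big|\le\sup_{n\ge N}\|b_n\|\Big(\|u_N-x^*\|+\|u_{2N}-x^*\|+\sum_{n=N}^{2N-1}\|u_{n+1}-u_n\|\Big),$$
and the right side tends to $0$. Since $\sum_{n=N}^{2N}1/t_n\ge1/2$, inequality (26) implies $\liminf_nW_n=0$.

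By (13) and (25), $W_n+E_n(x^*)$ is nonincreasing and $E_n(x^*)\to0$. Hence $W_n\to0$. □

We now turn to the problem of Ceng, Xu, and Wen. Let $S_1,\dots,S_N:C\to C$ be nonexpansive, and let $T$, $F$, and $h$ be as in Lemma 3. As the proposal, take one step of their scheme [1, (30)] with its viscosity and Tikhonov terms removed:

$$\begin{aligned}
u_n&=T_{r_n}x_n,\qquad z_{n,0}=u_n,\\
z_{n,i}&=\beta_{n,i}S_iu_n+(1-\beta_{n,i})z_{n,i-1},\qquad i=1,\dots,N,\\
z_n&=Gz_{n,N},\\
y_n&=\sigma_nz_n+\gamma_nGz_n+\delta_nTGz_n.
\end{aligned} \tag{27}$$

Here $0<\lambda<2/L$, $r_n\ge r>0$, and $0\le\beta_{n,i}\le b<1$. The numbers $\sigma_n,\gamma_n,\delta_n\ge0$ sum to $1$ and satisfy $(\gamma_n+\delta_n)\zeta\le\gamma_n$ and $\liminf_n\delta_n>0$.

**Theorem 19.** *Suppose that $\Omega:=\operatorname{Fix}(T)\cap\bigcap_i\operatorname{Fix}(S_i)\cap\operatorname{EP}(F,h)\cap\Gamma\ne\emptyset$ and*

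$$\sum_n\beta_{n,i}=\infty,\qquad i=1,\dots,N. \tag{28}$$

*Then the sequence generated by (9) and (27) converges in norm to a point of $\Omega$. If (28) fails, this conclusion fails for some data.*

*Proof.* The point $z_{n,N}$ is a convex combination of $u_n,S_1u_n,\dots,S_Nu_n$. The weight of $u_n$ is at least $(1-b)^N$, and that of $S_iu_n$ is at least $(1-b)^N\beta_{n,i}$. For convex weights $\omega_i$ we have the identity
$$\Big\|\sum_i\omega_ia_i\Big\|^2=\sum_i\omega_i\|a_i\|^2-\sum_{i<k}\omega_i\omega_k\|a_i-a_k\|^2.$$
For $p\in\Omega$, Lemma 3(i) gives $\|y_n-p\|\le\|z_n-p\|$. Combining these facts with Lemmas 2(i) and 3(ii), we obtain (18) with
$$g_n=\|x_n-u_n\|^2+(1-b)^{2N}\sum_i\beta_{n,i}\|S_iu_n-u_n\|^2+\Big(1-\frac{\lambda L}2\Big)\|z_n-z_{n,N}\|^2.$$
By Theorem 12, $x_n$ and $y_n$ tend to some $x^*$, and $\sum_ng_n<\infty$. It remains to identify the limit.

First, $u_n\to x^*$, so $x^*\in C$. Lemma 3(ii) gives $\|T_rx_n-x_n\|\le2\|u_n-x_n\|\to0$, and thus $x^*\in\operatorname{EP}(F,h)$. Next, $\|S_iu_n-u_n\|\to\|S_ix^*-x^*\|$, and this limit is zero by (28). Consequently $z_{n,N}\to x^*$ and $z_n\to x^*$, so $Gx^*=x^*$. The last line of (27) now gives $\delta_n(Tx^*-x^*)\to0$. Hence $Tx^*=x^*$.

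Conversely, suppose that $\sum_n\beta_{n,i}<\infty$ for some $i$. Take $C=H=\mathbf R$, $f=0$, $F=h=0$, $T=I$, $S_i=I/2$, and $S_k=I$ for $k\ne i$. Then $\Omega=\{0\}$ and $|d_n|\le\beta_{n,i}|x_n|/2$. By (5), $|x_{n+1}|\ge(1-\beta_{n,i})|x_n|$. If $x_0\ne0$, the sequence stays bounded away from $0$. □

For the purpose of finding a point of $\Omega$, condition (28) thus replaces hypotheses (H1)–(H8) and the conditions on ratios of weights in [1, Theorems 27 and 28].

The correction also regularizes constrained ill-posed equations. Let $A$ be a bounded linear operator from $H$ to a Hilbert space. Suppose that $\Omega:=\{x\in C:Ax=b\}\ne\emptyset$ and that the available data satisfy $\|b^\eta-b\|\le\eta$. For $\lambda>0$ with $\lambda\|A\|^2\le1$, put

$$y_n=P_Cx_n-\lambda A^*(AP_Cx_n-b^\eta),\qquad R_n=d(x_n,C)^2+\frac\lambda2\|AP_Cx_n-b^\eta\|^2. \tag{29}$$

Write $x_n^\eta$ for the resulting iterates, all started from the same $x_0$. By [3], the uncorrected method can fail to converge in norm even when $\eta=0$.

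**Theorem 20.** *The sequence $\{x_n^0\}$ converges in norm to a point $x^*\in\Omega$. For $\eta>0$, there is a first index $n(\eta)$ with $R_{n(\eta)}\le3\lambda\eta^2$, and $x^\eta_{n(\eta)}\to x^*$ in norm as $\eta\to0$.*

*Proof.* Put $s_n=\|AP_Cx_n-b^\eta\|$. For $p\in\Omega$, expanding the square and using Proposition 1(i) gives
$$\Delta_n(p)\ge d(x_n,C)^2+\lambda s_n^2-2\lambda\eta s_n\ge R_n-2\lambda\eta^2.$$
For $\eta=0$, Theorem 12 gives convergence and $R_n\to0$, so $x^*\in\Omega$. For $\eta>0$, every gain before the stopping index exceeds $\lambda\eta^2$. Hence $n(\eta)<\infty$ by (6).

We finish with the argument of [25]. Let $\eta_k\to0$. For each fixed $n$, continuity of the scheme gives $x_n^{\eta_k}\to x_n^0$. By passing to subsequences, it suffices to treat two cases.

If $n(\eta_k)=n$ is constant, then $x_n^0\in\Omega$, and $x_n^0=x^*$ by Theorem 12(i). If $n(\eta_k)\to\infty$, then (6) gives, for every fixed $n$,
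$$\limsup_{k\to\infty}\|x^{\eta_k}_{n(\eta_k)}-x^*\|^2\le\frac{\|x_n^0-x^*\|^2}{1-\varepsilon}.$$
Let $n\to\infty$. □

Finally, Theorem 11 can be applied to each sample path of a stochastic method.

**Theorem 21.** *Let $H$ be separable and $x_0$ deterministic. Let $\lambda_n>0$ be numbers with $\sum_n\lambda_n=\infty$ and $\sum_n\lambda_n^2<\infty$. Take $y_n=P_Cx_n-\lambda_n\xi_n$, where $\xi_n$ is $\mathcal F_{n+1}$-measurable for a filtration $\{\mathcal F_n\}$ and, for some constant $K$,*
$$\mathbf E[\xi_n\mid\mathcal F_n]=\nabla f(P_Cx_n),\qquad\mathbf E[\|\xi_n\|^2\mid\mathcal F_n]\le K(1+\|x_n\|^2).$$
*Then, almost surely, $\{x_n\}$ converges in norm to a point of $\Gamma$.*

*Proof.* Fix $p\in\Gamma$, and put $g_n=d(x_n,C)^2+2\lambda_n(f(P_Cx_n)-f^*)$. By convexity and Proposition 1(i), there is a constant $K'$ such that
$$\mathbf E[\|y_n-p\|^2\mid\mathcal F_n]\le\|x_n-p\|^2-g_n+K'\lambda_n^2(1+\|x_n-p\|^2).$$
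Since $M_n(p)\ge\|x_n-p\|^2$, it follows from (14) that
$$\mathbf E[M_{n+1}(p)\mid\mathcal F_n]\le(1+K'\lambda_n^2)M_n(p)-g_n+K'\lambda_n^2.$$
By Lemma 5, almost surely $\{M_n(p)\}$ is bounded and $\sum_ng_n<\infty$. On this event, Theorem 11 gives a norm limit $x^*$. Summability of $g_n$ implies $x^*\in C$ and, because $\sum_n\lambda_n=\infty$, also $f(x^*)=f^*$. □
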